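# How Many Blocks Determine a Latent Bezier Curve?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent structure model places the latent vectors of a random dot product graph on a curve. A recent method for graph regression fits this curve by a Bezier polynomial of degree $R$ starting at the origin, and asserts that $R$ further latent vectors determine it. We find the correct number when the timepoints are unknown and generic. For regular, properly parameterized curves spanning $\mathbb R^d$, $2\le d\le R$, the curve and timepoints are almost always identifiable up to time scale if and only if there are at least $dR/(d-1)$ distinct nonzero latent vectors. For $d\le4$ this number suffices for every such curve, at almost all timepoints. For $d\ge5$, $4R/3$ suffices for every such curve. We also find exactly how many blocks an identifiable dense block model needs for its timepoints to be estimable at rate $1/n$. With fewer blocks, the local minimax error is at least of order $n^{-1/2}$.

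*Keywords:* latent structure models, random dot product graph, identifiability, Bezier curves, lower bounds

# 1 Introduction

In the random dot product graph (RDPG) [14], each vertex has a latent vector in $\mathbb R^d$ and edge probabilities are inner products. The latent structure model (LSM) of Athreya et al. [2] confines these vectors to a curve, so that a vertex is described by a single timepoint. A timepoint distribution with $K$ atoms gives a stochastic block model with $K$ blocks.

The manuscript [1] uses LSMs for supervised learning. It fits a Bezier curve of known degree $R$ to the spectral embedding of each graph and regresses the response on features of the fitted timepoints. Its consistency theorems assume that the timepoints have a positive density. Its Section 2.3 suggests that much less is needed, stating that $R$ distinct nonzero points determine the curve. This is true for known timepoints. For unknown timepoints it fails, since $R$ points can be interpolated at any $R$ distinct nonzero times.

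We determine how far the density assumption can be relaxed for generic timepoints. The number of atoms needed is

$$K^*=\left\lceil \frac{dR}{d-1}\right\rceil .$$

The parameter count behind $K^*$ is known. It underlies conjectures of Rababah [13] and Höllig and Koch [9] on how many points a polynomial curve can interpolate; see Larson et al. [10] for interpolation in algebraic geometry. Those questions concern existence, whereas estimation requires uniqueness. Counting parameters does not exclude a second curve through points known to lie on a first one, and it says nothing about special curves. We prove uniqueness at $K^*$ for almost every curve in all dimensions, and for every admissible curve in dimensions up to four. We know of no earlier proof except for $d=2$, which is elementary, and $d=R$, which follows from the classical uniqueness of a rational normal curve through $d+3$ points.

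Our generic argument adapts the transfer of equilibrium stresses used by Connelly [5] in rigidity theory. A related idea is used for secant varieties [3]. Other lower bounds for latent curves concern highly noisy samples [11] or motif densities of bounded order [7].

Section 2 gives the model and results. Sections 3 and 4 give examples and applications, and Section 5 discusses what remains open. The proofs are in the Appendix.

# 2 Setup and Methodology

## 2.1 Notation and Scope

Fix $2\le d\le R$. Let $\mathcal P\cong\mathbb R^{dR}$ be the space of curves

$$p(x)=\sum_{r=1}^R\binom Rr x^r(1-x)^{R-r}b_r,\qquad b_r\in\mathbb R^d,$$

with the Frobenius norm of the control points $b_r$. These are the polynomial maps of degree at most $R$ with $p(0)=0$. Put

$$\mu=\left\lfloor\frac{R-1}{d-1}\right\rfloor\ge1,\qquad\text{so that}\qquad K^*=R+\mu+1\ge d\mu+2. \tag{1}$$

We assume $K\ge R$ throughout. "Almost every" refers to Lebesgue measure.

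## 2.2 Definitions and Models

**Definition 1** (Admissible curve). A curve $p\in\mathcal P$ is admissible if the following hold.

1. It has degree exactly $R$ and linearly independent coordinates, and it is not a composition $\tilde p\circ r$ of polynomial maps with $r$ scalar and $\deg r\ge2$.
2. It is injective with nonzero derivative on $[0,1]$, and $p(x)\ne0$ for real $x\neq0$.
3. On $[0,1]^2$, the polynomial $p(x)^\top p(y)/(xy)$ is positive and $p(x)^\top p(y)<1$.

By Lüroth's theorem, $p$ is not a composition exactly when it is one-to-one on $\mathbb C$ outside a finite set. Equivalently, for some $x_0$ the coordinates of $(p(x)-p(x_0))/(x-x_0)$ have no common zero. The admissible curves therefore form an open subset of $\mathcal P$.

**Definition 2** (Block LSM). A *pair* $(p,t)$ consists of an admissible curve and a vector $t\in(0,1)^K$ with distinct entries. Each of $n$ vertices independently joins block $i$ with a fixed probability $\alpha_i>0$. Given the blocks, edges are independent, and vertices in blocks $i$ and $j$ are joined with probability $B_{ij}=p(t_i)^\top p(t_j)$.

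We treat block memberships as observed. This strengthens the lower bounds, and the memberships can in any case be recovered up to relabeling with probability tending to one [12].

Replacing $(p,t)$ by $(p(c\,\cdot),t/c)$ changes neither the model nor the loss function of [1]. The targets of estimation are therefore

$$\bar t=t/\max_i t_i,\qquad \bar p(x)=p(x\max_i t_i),$$

the latter up to an orthogonal transformation.

**Definition 3** (Identifiability and rivals). A pair $(p,t)$ is *identifiable* if every solution $(q,s)\in\mathcal P\times[0,1]^K$ of

$$q(s_i)=p(t_i),\qquad i=1,\dots,K, \tag{2}$$

equals $(p(c\,\cdot),t/c)$ for some $c>0$. A *rival* of $(p,t)$ is a pair $(q,s)$ satisfying (2) with $s$ not proportional to $t$.

A pair and its rival generate the same random graph for every $n$, but $\bar s\ne\bar t$. No estimator is consistent at both.

**Definition 4** (Syzygies). A *syzygy* of $p$ is a polynomial vector $\sigma$ with $\sigma(x)\cdot p'(x)\equiv0$. Suppose $p$ has degree $R$, and let $\gamma$ be the degree of the greatest common divisor of the coordinates of $p'$. There are integers $\mu_1\le\dots\le\mu_{d-1}$, with sum $R-1-\gamma$, such that the syzygies of degree at most $e$ form a space of dimension $\sum_j(e+1-\mu_j)_+$. Define

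$$K(p)=\begin{cases}R+\mu_{d-1},&\gamma=0,\\ \infty,&\gamma>0.\end{cases}$$

The $\mu_j$ are the degrees of a $\mu$-basis [6]. They exist because vector bundles on $\mathbb P^1$ split. If $p'=(x^{a_1},\dots,x^{a_d})$ with increasing exponents, they are the gaps $a_{j+1}-a_j$, sorted.

## 2.3 Main Results

The first result locates the threshold exactly.

**Theorem 1** (Almost every curve). *Let $2\le d\le R\le K$.*

*(a) If $(d-1)K\ge dR$, almost every pair is identifiable.*

*(b) If $(d-1)K=dR-1$, the pairs that have a rival contain a nonempty open set.*

*(c) If $(d-1)K\le dR-2$, almost every pair has a rival.*

In an LSM the timepoints may be random, but the curve is a fixed parameter and need not be generic. The next theorem removes the exceptional set of curves.

**Theorem 2** (Every curve). *Let $p$ be any admissible curve. Suppose that $d\le4$ and $K\ge dR/(d-1)$, or that $d\ge5$ and $K\ge4R/3$. Then $(p,t)$ is identifiable for almost every $t$.*

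By Theorem 1, the condition for $d\le4$ cannot be weakened.

To discuss rates, we apply the least squares criterion of [1] to block averages.

---

**Algorithm 1:** Least squares fit of a block LSM.

**Data:** The graph, its blocks, $d$, $R$, and a bound $M>\|\bar p\|$.

**Result:** A curve $\hat p$ and timepoints $\hat t$.

1. Compute the $K\times K$ matrix $\hat B$ of edge frequencies.
2. Compute its rank $d$ spectral embedding, with rows $\hat X_1,\dots,\hat X_K$.
3. Return a global minimizer of $\sum_i\|\hat X_i-q(s_i)\|^2$ over $q\in\mathcal P$ with $\|q\|\le M$ and $s\in[0,1]^K$ with $\max_i s_i=1$.

---

**Theorem 3** (Threshold for the rate $1/n$). *Let $(p,t)$ be any pair with $K\ge R$.*

*(a) If $(p,t)$ is identifiable, then*

$$\|\hat t-\bar t\|+\min_{W\in\mathbb O(d)}\|W\hat p-\bar p\|\xrightarrow{p}0 .$$

*If also $K\ge K(p)$, this error is $O_P(1/n)$, uniformly over a neighborhood of $(p,t)$.*

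*(b) If $K<K(p)$, then for every neighborhood $\mathcal N$ of $(p,t)$ there is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde t}\ \sup_{(q,s)\in\mathcal N}\ \mathbb P_{q,s}\big(\|\tilde t-\bar s\|\ge cn^{-1/2}\big)\ge\tfrac14 ,$$

*where the infimum is over all estimators.*

*(c) Almost every admissible curve has $K(p)\le K^*$. The largest finite value of $K(p)$ is $2R-d+1$.*

*Remark 1.* Theorem 4 of [1] takes the degree smaller than the ambient dimension. If $R\ge2$ and the control points are linearly independent, restricting to their span gives our case $d=R$. All such curves are linear images of one another, so Theorem 1 gives the threshold $R+2$ for each of them.

# 3 Examples

Condition 3 of Definition 1 is easy to arrange. Suppose a linear form $\ell$ satisfies $\ell(p(x))/x>0$ on $[0,1]$ for each of finitely many curves. Take $\ell$ as the first coordinate and apply $\operatorname{diag}(\eta,\eta^2,\dots,\eta^2)$ with $\eta>0$ small. All the curves then satisfy condition 3. This *compression* preserves equation (2), conditions 1 and 2, and the $\mu_j$.

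**Example 1** (Rival plane curves). Let $f(x)=(1-T_R(1-2x))/2$, where $T_R$ is the Chebyshev polynomial. Take

$$p(x)=(x,f(x)),\qquad q(x)=(f(x),x),$$

and compress using the sum of the coordinates.

The map $f\circ f$ sends each of $R^2$ consecutive intervals monotonically onto $[0,1]$, so it has $R^2$ distinct fixed points. At least $2R-1$ of them lie in $(0,1)$. Choosing these as $t_i$ and setting $s_i=f(t_i)$ gives a rival with $K=K^*-1$. For $R=2$,

$$t=\Big(\tfrac{5-\sqrt5}{8},\ \tfrac34,\ \tfrac{5+\sqrt5}{8}\Big),$$

and $s$ lists the same numbers in reverse. Even the order of the blocks is undetermined.

**Example 2** (Identifiable but slow). Compress the curve $(x,x^2,\dots,x^{d-1},x^R)$. Its syzygy degrees are $1,\dots,1,R-d+1$, so $K(p)=2R-d+1$.

For $d=3$ and $3R/2\le K\le2R-3$, almost every choice of timepoints identifies this curve, yet the local minimax error is at least of order $n^{-1/2}$. With the same number of blocks, almost every pair is estimated at rate $1/n$.

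# 4 Applications

## 4.1 Mixtures of Curves

The connectome analyses in [1] use several curves through the origin. Not knowing which block lies on which curve does not raise the generic threshold.

**Corollary 1** (Unlabeled mixtures). *Take $J$ pairs, each with at least $K^*$ blocks, and pool their latent vectors. For almost every choice of the pairs, the only $J$ curves in $\mathcal P$ that together contain these vectors are the original ones, up to order and time scale.*

## 4.2 Regression and Classification

Suppose the response depends on the mean timepoint $\theta=\sum_i\alpha_i\bar t_i$. For a pair and its rival, the values of $\theta$ differ for almost every $\alpha$, while the graph distributions agree. If the two models are equally likely, every classifier has error $1/2$, whatever the number and size of the training graphs. By Theorem 1, this obstruction affects a set of pairs of positive measure whenever $K<K^*$. For $K\ge K^*$, Theorems 1 and 3 give a consistent estimate of $\theta$ for almost every pair.

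# 5 Discussion

After fixing the time scale, a density of timepoints can be replaced by $K^*$ generic atoms for almost every curve, and by no fewer. For $5\le d<R$, we have not determined the number that works for *every* curve. It lies between $K^*$ and $\lceil4R/3\rceil$. Theorem 3(b) is only a lower bound, and we make no claim about the cost of the minimization in Algorithm 1.

Generic timepoints are essential, since the curves in Example 1 share $R^2$ points. Arbitrary timepoints lead to the separate problem of bounding the intersection of two curves [4, 8].

# Appendix A: Proofs of Theorems

Uniqueness arguments are carried out over $\mathbb C$, with the dot product extended bilinearly. "General" means outside a proper algebraic subset. The real points of such a subset of affine space have measure zero. Define

$$\Phi(p,t)=(p(t_1),\dots,p(t_K)),\qquad \pi(x)=\prod_{i=1}^K(x-t_i),\qquad \lambda_i(t)=\frac1{t_i\pi'(t_i)} .$$

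The differential of $\Phi$ sends $(u,\xi)$ to $(u(t_i)+\xi_ip'(t_i))_i$. Its kernel contains the scaling direction $(xp'(x),-t)$.

**Lemma 1.** *Let the $t_i$ be distinct and nonzero. The annihilator of the image of $d\Phi_{(p,t)}$ consists of the vectors $(\lambda_i(t)\sigma(t_i))_i$, where $\sigma$ is a syzygy of degree at most $K-R-1$. If $p$ has degree $R$, then*

$$\dim\ker d\Phi_{(p,t)}=1+\gamma+\sum_j(R+\mu_j-K)_+ . \tag{3}$$

*Proof.* A vector $\omega=(\omega_i)$ annihilates the image exactly when $\sum_i\omega_it_i^r=0$ for $1\le r\le R$, and $\omega_i\cdot p'(t_i)=0$ for all $i$.

We have $\sum_i h(t_i)/\pi'(t_i)=0$ whenever $\deg h\le K-2$. Comparing dimensions, the first conditions say that $\omega_i=\lambda_i(t)\sigma(t_i)$ with $\deg\sigma\le K-R-1$. The second then say that $\sigma\cdot p'$, of degree at most $K-2$, has $K$ zeros and so vanishes.

Hence the kernel has dimension $dR-(d-1)K+\sum_j(K-R-\mu_j)_+$. Since $dR-(d-1)K=1+\gamma+\sum_j(R+\mu_j-K)$, this gives (3). $\square$

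Let $U_e$ be the set of polynomial vectors of degree $e$ whose coordinates have no common zero.

**Lemma 2.** *Every curve of degree at most $R$ has a syzygy in $U_e$ for some $e\le\mu$. A general curve has no nonzero syzygy of degree below $\mu$. If $d\ge3$, a general curve has a syzygy in $U_\mu$ whose first three coordinates parameterize a curve of degree $\mu$ in $\mathbb P^2$.*

*Proof.* A syzygy of degree at most $\mu$ has $d(\mu+1)$ coefficients subject to $R+\mu<d(\mu+1)$ linear equations. Take a nonzero solution and remove common factors.

For $\sigma\in U_e$ with $e\le\mu$, two general linear combinations of its coordinates are coprime of degree $e$. By Bézout's identity with degree bounds, $p\mapsto\sigma\cdot p'$ maps onto the polynomials of degree below $R+e$. Thus

$$I_e=\{([\sigma],p):\sigma\in U_e,\ \sigma\cdot p'=0\}$$

is irreducible of dimension $dR+(d-1)(e+1)-R$.

For $e<\mu$ this is less than $dR$. So $I_\mu$ dominates the space of curves, as does each of its nonempty Zariski open subsets. The condition on the first three coordinates is open, and $(1,x,x^\mu)$ satisfies it. $\square$

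*Proof of Theorem 1(a).* The case $d=2$ is contained in Theorem 2, which is proved independently below. Let $d\ge3$. It suffices to treat $K=K^*$, because a general further point of the curve has only one timepoint.

Take $p$ general and then $t$ general. Then $\Phi(p,t)$ is a smooth point of the Zariski closure of the image of $\Phi$, and $d\Phi_{(p,t)}$ maps onto the tangent space there. Let $(q,s)$ solve (2). The $s_i$ are distinct and nonzero, and

$$\operatorname{im}d\Phi_{(q,s)}\subseteq\operatorname{im}d\Phi_{(p,t)} .$$

Choose $\sigma$, depending only on $p$, as in the last assertion of Lemma 2. By Lemma 1, there is a polynomial vector $\tau$ of degree at most $\mu$ with

$$\lambda_i(t)\sigma(t_i)=\lambda_i(s)\tau(s_i),\qquad i=1,\dots,K. \tag{4}$$

From now on keep only the first three coordinates of $\sigma$ and $\tau$. Let $\Gamma\subset\mathbb P^2$ be the image of $[\sigma]$. Rational plane curves of degree at most $\mu$ depend on at most $3\mu-1$ parameters, and each one other than $\Gamma$ meets $\Gamma$ in a finite set. Since $K\ge3\mu+2$, none of these others contains $K$ general points of $\Gamma$. By (4), $[\tau]$ also has image $\Gamma$.

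As $\deg\Gamma=\mu$, both parameterizations are birational and have no base points. They therefore differ by a Möbius map $N/D$, where $N$ and $D$ have degree at most one:

$$D(x)^\mu\,\tau\big(N(x)/D(x)\big)=c_1\sigma(x),\qquad s_i=N(t_i)/D(t_i).$$

The second identity uses that $[\sigma(t_i)]$ is a smooth point of $\Gamma$.

Now $s_i-s_j$ is a constant multiple of $(t_i-t_j)/(D(t_i)D(t_j))$. Hence

$$\lambda_i(s)=c_2\,\lambda_i(t)\,\frac{t_i}{s_i}\,D(t_i)^{K-2},$$

with $c_1,c_2$ nonzero and independent of $i$. Substitution in (4), with $K-2-\mu=R-1$, gives

$$N(t_i)=c_1c_2\,t_iD(t_i)^R .$$

Both sides are polynomials in $t_i$ of degree at most $R+1<K$, so they agree identically. Thus $D$ is constant and $N(0)=0$, which means $s=t/c$. Finally, $q(x/c)-p(x)$ has more than $R$ zeros and so vanishes. Fubini's theorem completes the proof. $\square$

*Proof of Theorem 1(b).* Here $R-1=(d-1)\mu$ and $K=R+\mu$. By Lemma 1, $d\Phi$ is surjective exactly when there is no nonzero syzygy of degree below $\mu$. If it is surjective at a pair and at one of its rivals, then every nearby pair has a rival, because $\Phi$ is open near the rival.

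*The case $d=2$.* Both curves of Example 1 have $\mu_1=R-1=\mu$, so this argument applies.

*The case $d\ge3$, $\mu=1$.* Now $d=R$ and $K=R+1$. For increasing timepoints, $\lambda_1(t)$ and $\lambda_3(t)$ have the same sign. Their ratio passes from $\infty$ to $0$ as $t_2$ moves from $t_1$ to $t_3$. Choose $t_2$ so that they are equal, and obtain $s$ by exchanging $t_1$ and $t_3$. Then $\lambda(s)=\lambda(t)$.

Evaluation at $t$ and evaluation at $s$ both identify the scalar polynomials of degree at most $R$ vanishing at zero with $\lambda(t)^\perp$. Choose a basis of these polynomials as the coordinates of $p$, starting with

$$p_1(x)=x\big((x-t_3)^2+t_1(t_3-t_1)\big).$$

Equation (2) then defines another basis $q$. We have $q_1=p_1$ because $p_1(t_1)=p_1(t_3)$. Both curves are invertible linear images of $(x,\dots,x^R)$, and neither has a nonzero constant syzygy. Compression using the first coordinate makes them admissible, so the same argument applies.

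*The case $d\ge3$, $\mu\ge2$.* We show that $\Phi$ has a fold. Take any timepoints and, before compression, let

$$p'(x)=(1,\ x^{\mu-1},\ x^{2\mu},\ x^{3\mu},\dots,\ x^{(d-1)\mu}).$$

The syzygies of degree below $\mu$ are spanned by $\sigma=(x^{\mu-1},-1,0,\dots,0)$. So the annihilator in Lemma 1 is spanned by $\omega=(\lambda_i\sigma(t_i))_i$.

Write $x^{1-2\mu}\pi(x)=\phi(x)-\psi(x)$, where $\phi$ contains the exponents $2,\dots,R-\mu+1$ and $\psi$ contains the exponents $1-2\mu,\dots,1$. Set

$$\xi_i=\phi(t_i)=\psi(t_i),\qquad u_j=-\phi p_j'\ \ (j\le2),\qquad u_j=-\psi p_j'\ \ (j\ge3).$$

Then $u\in\mathcal P$ and $(u,\xi)\in\ker d\Phi$. The second derivative of $\Phi$ in this direction is $(2\xi_iu'(t_i)+\xi_i^2p''(t_i))_i$. Its pairing with $\omega$ is $(\mu-1)S$, where

$$S=\sum_i\lambda_it_i^{\mu-2}\xi_i^2=-\operatorname*{Res}_{x=0}\frac{x^{\mu-3}\psi(x)^2}{\pi(x)} .$$

This uses the residue theorem; there is no residue at infinity. Expanding

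$$\psi^2/\pi=\phi^2/\pi-2x^{1-2\mu}\phi+x^{2-4\mu}\pi$$

shows that $S$ is the coefficient of $x^{3\mu}$ in $\pi$. It is nonzero, since $3\mu\le K$ and all roots of $\pi$ are positive.

Adding a multiple of the scaling direction to $(u,\xi)$ leaves $S$ unchanged, because $\sum_i\lambda_it_i^r=0$ for $1\le r\le K-1$. We may therefore restrict $\Phi$ to the slice on which $t_K$ is fixed. The restriction is a map between spaces of equal dimension. It has corank one, and its second derivative from the kernel to the cokernel is nonzero. In local coordinates it is thus $(y,v)\mapsto(y^2,v)$.

All nearby points with $y\ne0$ share their image with a second point of the slice. The two time vectors differ, since $K\ge R$, and they are not proportional, since $t_K$ is fixed. Rescaling time gives the required open set. $\square$

*Proof of Theorem 1(c).* Near almost every pair, $\Phi$ has constant rank. Its real fiber is then a manifold of dimension at least $dR+K-dK\ge2$. On this fiber $s$ determines $q$, so the points with $s$ proportional to $t$ form only a curve. Every other nearby point of the fiber is a rival. $\square$

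Theorem 2 follows from the next lemma. The idea is that a family of rivals must move orthogonally to its own syzygies, which leaves it too few parameters.

**Lemma 3.** *Let $d\le4$ and $K=K^*$. Let $p$ satisfy condition 1 of Definition 1, and put $C=p(\mathbb C)$. For general $t\in\mathbb C^K$, every complex polynomial curve of degree at most $R$ through $0,p(t_1),\dots,p(t_K)$ has image $C$.*

*Proof.* Suppose not, and put $t_0=0$.

**Step 1: a family of rivals.** Consider tuples $w=(q,s,t,[\sigma])$ with

$$q(s_i)=p(t_i)\quad(0\le i\le K),\qquad \deg q\le R,\qquad q(\mathbb C)\ne C,$$

where $\sigma\in U_e$ is a syzygy of $q$. We do not require $s_0=0$. By Lemma 2, these tuples dominate the $t$-space for some $e\le\mu$.

Choose a dominating irreducible subvariety of dimension $K$, and apply all affine changes of the variable $x$. This gives an irreducible variety $V$ with

$$\dim V=K+2\ge R+e+3. \tag{5}$$

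We work at a general $w\in V$. Since $q(\mathbb C)\cap C$ is finite, $q$ determines $w$ up to finitely many choices. Any $d$ of $p(t_1),\dots,p(t_K)$ are linearly independent. Hence $q$ lies in no affine hyperplane, and $e\ge1$.

**Step 2: orthogonality.** The tangent space of $V$ is spanned by reparameterizations and by vectors $\delta$ that move just one $t_i$. For such a $\delta$, and each $j\in\{0,\dots,K\}\setminus\{i\}$,

$$\delta q(s_j)+q'(s_j)\,\delta s_j=0 .$$

The polynomial $\sigma\cdot\delta q$ thus has $K$ zeros and degree at most $R+e<K$, so it vanishes. Reparameterizations have $\delta q$ parallel to $q'$. Therefore

$$\sigma\cdot dq=0\quad\text{on }V\times\mathbb C. \tag{6}$$

Exterior differentiation gives $\delta\sigma\cdot\delta'q=\delta'\sigma\cdot\delta q$ for all tangent vectors $\delta,\delta'$.

Let $Z\subseteq\mathbb P^{d-1}$ be the variety swept out by $[\sigma_w(x)]$. Let $\hat T\subseteq\mathbb C^d$ be the tangent space of its affine cone at $\sigma_w(x)$. At a general $(w,x)$, it is spanned by $\sigma$ and its derivatives. It follows that

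$$\delta\sigma=0\quad\Longrightarrow\quad\delta q(x)\in\hat T^\perp. \tag{7}$$

Let $m$ be the dimension of the image of $w\mapsto[\sigma_w]$ in the projective space of polynomial vectors. Let $\nu$ be the dimension of a general fiber of this map. Then $m+\nu=K+2$.

**Step 3: $\nu\le R+1$.** Fix $\sigma$. By (6), the polynomial $h=\sigma\cdot q$ is constant along each component of a general fiber. Each $s_i$ is a root of

$$h(x)-\sigma(x)\cdot p(t_i). \tag{8}$$

This polynomial vanishes identically for at most $d-2$ indices. Otherwise, project to $\mathbb C^2$ along the differences of $d-1$ such points, and call their common image $y$. The projected curve $\tilde q$ has both $\tilde q-y$ and $\tilde q'$ annihilated by $\sigma$. These vectors are then parallel, so $\tilde q$ lies on a line. This puts $q$ in a hyperplane, contrary to Step 1.

There remain at least $K-1\ge R+1$ indices for which $t_i$ determines $s_i$ up to finitely many choices. Any $R+1$ of them determine $q$ by interpolation, so $\nu\le R+1$.

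**Step 4: $Z=\mathbb P^{d-1}$ is impossible.** In this case (7) gives $\nu=0$. By (1),

$$d\mu+4\le K+2=m\le d(\mu+1)-1,$$

which is false for $d\le4$.

**Step 5: $Z$ is not a curve.** Suppose it is. We show that $m\le e+1$, which contradicts (5) and Step 3.

If $\deg Z\ge2$, then $[\sigma_w]$ factors through the normalization $\mathbb P^1\to Z$ by a rational function of degree at most $e/2$. Such functions have at most $e+1$ parameters.

If $Z$ is a line, its linear forms define a fixed projection to $\mathbb C^2$. By (6), the projections of all the $q_w$ lie on one curve, necessarily the projection of $C$. They factor through its normalization by polynomials $r_w$. The map $[\sigma_w]$ is the composition of $r_w$ with the nonconstant normal direction of this plane curve. Hence $\deg r_w\le e$, and again $m\le e+1$.

This proves the lemma for $d\le3$. It remains to treat $d=4$ and $\dim Z=2$.

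**Step 6: a family of lines meeting $C$.** Now $\hat T^\perp$ is spanned by a polynomial vector $k=k_w(x)\in U_\kappa$, for some $\kappa$. Its class is determined by $[\sigma_w]$. We have

$$\sigma\cdot k=0,\qquad d\sigma\cdot k=0,\qquad \sigma\cdot dk=0. \tag{9}$$

On $\mathbb P^1$, the bundle $k^\perp\otimes\mathcal O(e)$ has rank $3$ and degree $3e-\kappa$. It is generically generated by $\sigma$ and its variations, so all its summands have nonnegative degree. Its space of sections therefore has dimension $3e-\kappa+3$, and

$$m\le3e-\kappa+2. \tag{10}$$

Since $K+2\ge4\mu+4$, we get $\nu\ge1$. By (7), tangent vectors to a fiber have $\delta q=a(x)k(x)$, with $a$ a polynomial of degree at most $R-\kappa$. In particular $\kappa\le R$, and the lines

$$L_{w,x}=q_w(x)+\mathbb C\,k_w(x)$$

stay fixed along a fiber.

Some $t_i$ varies along that fiber. Otherwise infinitely many affine reparameterizations would preserve the nonconstant map $[\sigma]$. Thus infinitely many points of $C$ lie on these lines. There is consequently an algebraic function $z(w,x)$, nonconstant in $x$, with $p(z)\in L_{w,x}$. Differentiating this relation and using (6) and (9) gives

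$$\sigma_w(x)\cdot p'(z)=0. \tag{11}$$

Let $Z'\subset\mathbb P^3$ be the variety swept out by $[k_w(x)]$. It has dimension at most two. It is not a line, since (9) would then put $Z$ in a line.

**Step 7: the lines do not form a one-parameter family.** Suppose they do. By Lüroth's theorem, $L_{w,x}=L(u_w(x))$ for a fixed family $L$ and rational functions $u_w$.

If the direction of $L$ varies, then $\kappa\ge2\deg u_w$. So $u_w$ has at most $\kappa+1$ parameters. Given $u_w$, any two curves $q$ differ by a polynomial multiple of $k$, leaving at most $R+1-\kappa$ parameters. Hence $\dim V\le R+2$, contrary to (5).

If the direction is constant, project along it to $\mathbb C^3$. The projection of $q_w$ factors through the normalization of the projection of $C$, by a polynomial $r_w$. That curve has degree at least $3$, so $\deg r_w\le R/3\le\mu+1$. Given $r_w$, the values $t_1,\dots,t_R$ determine $s_0,\dots,s_R$, and hence $q$, up to finitely many choices. Thus $\dim V\le(\mu+2)+R=K+1$, again contrary to (5).

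**Step 8: the remaining case.** The polynomial $h=\sigma\cdot q$ is nonzero for general $w$. Otherwise (6) would give $d\sigma\cdot q=0$, so $q$ would be parallel to $k$. Each line would then join $0$ to $p(z)$, contrary to Step 7.

As $h(s_0)=0$, the time $s_0$ is constant along a fiber. The polynomial $a$ in Step 6 therefore vanishes at $s_0$. Hence $\nu\le R-\kappa$, and (5) gives

$$m\ge e+\kappa+3. \tag{12}$$

Each line is determined by $z$ and $[k]$. By Step 7, $Z'$ is a surface or a curve.

*Suppose $Z'$ is a surface.* By (9), $[k_w]$ determines $[\sigma_w]$. The argument for (10), with $k$ and $\sigma$ exchanged, gives $m\le3\kappa-e+2$. Averaging with (10) yields $m\le e+\kappa+2$, contrary to (12).

*Suppose $Z'$ is a curve.* Write $[k_w]=[k_0(u_w)]$, where $k_0$ parameterizes its normalization. As $\deg Z'\ge2$, the function $u_w$ has at most $\kappa+1$ parameters. By Step 7, $z$ and $u$ are algebraically independent on $V\times\mathbb C$. Hence $k_0(u)$, $k_0'(u)$ and $p'(z)$ are generically linearly independent. By (9) and (11), they determine $[\sigma]$.

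The function $z$ is single-valued. Indeed, two distinct branches $z_1,z_2$ would determine the line, so they would be algebraically independent. Differentiating the relation $p(z_1)-p(z_2)\in\mathbb Ck_0(u)$ would put

$$p'(z_1),\quad p'(z_2),\quad p(z_1)-p(z_2)$$

in the span of $k_0(u)$ and $k_0'(u)$. Two general tangent lines of $C$ would be coplanar. Projection from one of them would then be constant on $C$, making $C$ planar, which it is not.

So $z_w=z(w,\cdot)$ is rational. For general $\zeta$, the nonzero polynomial $\sigma_w(x)\cdot p'(\zeta)$ vanishes on $z_w^{-1}(\zeta)$ by (11). Thus $\deg z_w\le e$.

At a finite pole of $z_w$, the vector $q_w$ stays bounded, so $k_w$ is parallel to the leading coefficient of $p$. Given $u_w$, the poles of $z_w$ therefore lie in a fixed finite set. This leaves at most $e+1$ parameters for $z_w$. Altogether $m\le(\kappa+1)+(e+1)$, contrary to (12). $\square$

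*Proof of Theorem 2.* Let $d\le4$, let $t$ be general, and let $(q,s)$ be a real solution of (2). Lemma 3, applied to $K^*$ of the points, gives $q(\mathbb C)=C$. Since $p$ is the normalization of $C$, we have $q=p\circ r$ for a polynomial $r$. Comparing degrees gives $r(x)=cx+b$.

Each $p(t_i)$ has a unique preimage, so $cs_i+b=t_i$. Hence $b$ and $c$ are real. Now $p(b)=q(0)=0$ forces $b=0$, and then $c>0$.

This argument used only condition 1 and the nonvanishing of $p$ on $\mathbb R\setminus\{0\}$. For $d\ge5$, a general real projection to $\mathbb R^4$ preserves these properties. The case $d=4$ then gives $s=t/c$, and interpolation gives $q=p(c\,\cdot)$. $\square$

*Proof of Theorem 3.* (a) Each entry of $\hat B$ averages on the order of $n^2$ independent edges, so $\hat B-B=O_P(1/n)$. The matrix $X=\Phi(p,t)$ has rank $d$, because $K\ge R$ and the coordinates of $p$ are independent. Eigenvector perturbation gives $\hat XW-X=O_P(1/n)$ for some orthogonal $W$, locally uniformly in the pair.

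The feasible set of Algorithm 1 is compact and orthogonally invariant, and it contains $(\bar p,\bar t)$. After rotating $\hat p$,

$$\|\Phi(\hat p,\hat t)-X\|\le2\|\hat XW-X\|=O_P(1/n). \tag{13}$$

Identifiability makes $(\bar p,\bar t)$ the only feasible preimage of $X$. Compactness gives consistency.

If $K\ge K(p)$, then by (3) the kernel of $d\Phi$ is the scaling direction. So $\Phi$ is bi-Lipschitz on a neighborhood $U$ of $(\bar p,\bar t)$ in the slice $\max_is_i=1$. On the rest of the feasible set, $\Phi$ stays a positive distance from $X$. For all true pairs sufficiently near $(p,t)$, the bound (13) therefore places the estimator in $U$ with probability tending to one, and gives the uniform rate.

(b) By (3), there is a nonzero $(u,\xi)\in\ker d\Phi$ with $\xi_i=0$ at the largest timepoint. We have $\xi\ne0$, since otherwise $u$ would have more than $R$ zeros.

For small $\varepsilon>0$, the pair $(p+\varepsilon u,t+\varepsilon\xi)$ lies in $\mathcal N$. Its normalized timepoints are at distance at least $\varepsilon\|\xi\|$ from $\bar t$, while its edge probabilities differ from $B$ by $O(\varepsilon^2)$. All $B_{ij}$ lie in $(0,1)$, so the Kullback–Leibler divergence between the two models is $O(n^2\varepsilon^4)$.

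Take $\varepsilon=c_0n^{-1/2}$ with $c_0$ small. By Pinsker's inequality the total variation distance is at most $1/2$, and the two-point testing bound gives the claim.

(c) Choose $p'=(x^{a_1},\dots,x^{a_d})$ with $a_1=0$, $a_d=R-1$, and all gaps in $\{\mu,\mu+1\}$. At $K=K^*$, the kernel in (3) has dimension one. This is a Zariski open condition, so $K(p)\le K^*$ for general $p$.

Independent coordinates force every $\mu_j\ge1$. Hence $\mu_{d-1}\le R-d+1$, and Example 2 attains this bound. $\square$

*Proof of Corollary 1.* By Lemmas 1 and 2, $\Phi$ is dominant for $K=K^*-1$, and therefore for fewer points as well. For $K=K^*$, its image has dimension at most $dR+K^*-1<dK^*$.

Select $K^*$ of the pooled vectors, not all from the same curve. Each curve contributes fewer than $K^*$, so for general pairs the selection is a general point of $(\mathbb C^d)^{K^*}$. It therefore lies on no curve of $\mathcal P$.

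Together with Theorem 1(a), this shows that a curve containing at least $K^*$ pooled vectors is one of the originals, and contains no vector from another. If a cover by $J$ curves missed $j\ge1$ originals, at least $jK^*$ vectors would have to be covered by at most $j$ curves, each containing fewer than $K^*$. This is impossible. $\square$
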